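\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\tJ}{\tilde{J}}
\newcommand{\epi}{\operatorname{epi}_S(J)}
\newcommand{\dist}{\operatorname{dist}}

\title{Clock-Free Extremum Seeking for Static Costs\\ with One Controller State and Vanishing Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extremum seeking law of Abdelgalil and Taha combines a scalar filter state, which bounds the cost from above, with dithers generated by a clock. We show that for static costs the clock is unnecessary. In any dimension $n\ge2$, the input can be a fixed function of the gap between the filter state and the measured cost. For a class of such laws, one integral decides global convergence. If it diverges, then from every positive initial gap the input vanishes and the cost tends to its unknown minimum, for every coercive locally Lipschitz cost whose Clarke stationary points are global minimizers. If it converges, then on every coercive convex cost the law fails for an open set of initial conditions. One law of the class has error $O(1/t)$ on all coercive convex costs and converges exponentially on all strongly convex costs, smooth or not.
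\end{abstract}

\section{Introduction}

An extremum seeking controller minimizes a cost from measurements of its value. In the Lie bracket approach \cite{Durr}, it explores by means of fast sinusoids, one frequency for each coordinate. The resulting oscillations can be made to die out when the minimum value is known \cite{GZE}. Abdelgalil and Taha \cite{AT} removed the need for that value with the filter $\dot z=-(z-J(\bx))$, which is related to the one in \cite{Sut19}. In terms of the gap $y=z-J(\bx)$, their inputs are the products of $\sqrt y\sin(\log y)$ and $\sqrt y\cos(\log y)$ with sinusoids in time. They prove convergence for $C^3$ costs with two-sided growth bounds, at sufficiently high frequency, from a subset $\Delta_0$ of the epigraph. Since $y\to0$, the factors $\sin(\log y)$ and $\cos(\log y)$ themselves oscillate forever. Can the gap then replace the clock, so that the single state $z$ organizes the search in all $n$ directions?

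Later work has obtained global practical stability \cite{AP} and unbiased exponential convergence \cite{YDK}, and has treated locally Lipschitz costs by random directions \cite{Sut23} or by practical stabilization of the minimizer of a smoothed cost \cite{Wil}. All these schemes use external excitation. Dither-free schemes exist as well. The one in \cite{Hun} stores a window of past measurements. Sliding mode extremum seeking \cite{KU,Dra} needs only one state when the decision variable is scalar, but it leaves a residual oscillation. Its recent multivariable version \cite{Ami} cycles through the coordinates with a timer, and reaches a neighborhood of the optimizer of a $C^2$ cost with known derivative bounds. We know of no time-invariant controller with a single state that has been proved to converge exactly in every dimension.

This paper gives such controllers, together with a necessary and sufficient condition for global convergence within their class. The globally convergent laws need no tuning and no differentiability of the cost. The amplitude $\sqrt y$ with a logarithmic phase violates the condition. That law still converges from $\Delta_0$ at high frequency under growth bounds like those of \cite{AT}, and for convex costs a restriction of this shape is then unavoidable. Replacing $\log y$ by $1/\sqrt y$ removes the restrictions on both the initial condition and the frequency.

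Our proofs use no averaging, and they borrow three ideas. Levels of a scalar error act as barriers, as they do for the periodic switching function of \cite{Dra}. One scalar parameter searches along a dense curve, as in universal adaptive control \cite{Mar}. Dense directions yield Clarke stationarity, as in direct search \cite{AD}.

\section{Main Theorem}

\textbf{Notations}: Vectors are in bold, $\|\cdot\|$ is the Euclidean norm, and $n\ge2$. The Clarke derivative of a locally Lipschitz function $J$ is
\[
J^\circ(\bx;\bv)=\limsup_{\bx'\to\bx,\ s\downarrow0}\frac{J(\bx'+s\bv)-J(\bx')}{s}.
\]
It is upper semicontinuous in $(\bx,\bv)$, and it equals the one-sided directional derivative if $J$ is convex or $C^1$ \cite[Ch.~2]{Cla}. A point $\bx$ is \emph{stationary} if $J^\circ(\bx;\bv)\ge0$ for all $\bv$.

\begin{assum}\label{A1}
The cost $J:\R^n\to\R$ is locally Lipschitz and coercive, that is, its sublevel sets are bounded.
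\end{assum}

Let $J^*$ be the minimum value, $X^*$ the set of global minimizers, and $\tJ=J-J^*$. On the strict epigraph $\epi=\{\bth=(\bx,z):z>J(\bx)\}$ we study the autonomous system
\begin{equation}\label{sys}
\dot\bx=a(y)\,\bg(\Phi(y)),\qquad \dot z=-y,\qquad y=z-J(\bx).
\end{equation}
We call $a$ the amplitude, $\Phi$ the phase, and $\frac{d}{dt}\Phi(y(t))$ the frequency.

\begin{assum}\label{A2}
The functions $a,\Phi:(0,\infty)\to\R$ and $\bg:\R\to\R^n$ are $C^1$, and:
\begin{enumerate}
\item $a>0$, the function $h(y)=y/a(y)$ is nondecreasing, and $a(0+)=h(0+)=0$;
\item $\Phi'<0$ and $\Phi(0+)=\infty$;
\item $\|\bg\|=1$ and $\|\bg'\|\le\Gamma$ for a constant $\Gamma>0$;
\item for each $\eta>0$ there is $T(\eta)>0$ such that, on every open interval of length $T(\eta)$, the curve $\bg$ comes within distance $\eta$ of every unit vector.
\end{enumerate}
\end{assum}

For $n=2$ one can take the circle $\bg(\tau)=(\cos\tau,\sin\tau)$, with $T(\eta)=2\pi$. In general, take the unit vector with spherical angles $\omega_1\tau,\dots,\omega_{n-1}\tau$, where the $\omega_j$ are rationally independent. Item 4 then follows from Kronecker's theorem: a long arc of this linear flow is nearly dense in the torus, and all arcs of the same length are its translates.

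The behavior of \eqref{sys} is governed by
\begin{equation}\label{S}
S(y)=\int_0^y h(s)\,|\Phi'(s)|\,ds\in(0,\infty].
\end{equation}

\begin{thm}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Every $\bth(0)\in\epi$ determines a unique maximal solution of \eqref{sys}, on an interval $[0,t_e)$. As $t\to t_e$, the input $\dot\bx$ tends to zero, and $z$ and $J(\bx)$ tend to a common limit $z_\infty$.
\begin{enumerate}
\item Suppose that $S(1)=\infty$. Then, for every solution, some limit point of $\bx(t)$ is stationary. If all stationary points lie in $X^*$, then every solution satisfies
\[
t_e=\infty,\qquad z_\infty=J^*,\qquad \dist(\bx(t),X^*)\to0 .
\]
\item Suppose that $S(1)<\infty$ and that $J$ is convex. Then every neighborhood of every point $(\bxi,J(\bxi))$ with $\bxi\notin X^*$ contains a nonempty open set of initial conditions for which $z_\infty>J^*$.
\end{enumerate}
In particular, a given coercive convex cost is minimized from all of $\epi$ if and only if $S(1)=\infty$.
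\end{thm}
\begin{proof}
See Appendix \ref{appB}. The mechanism is isolated in Lemmas \ref{progress} and \ref{cap}.
\end{proof}

\begin{rem}
The gap cannot fall through a level whose direction $\bg(\Phi(y))$ points downhill with slope steeper than $h(y)$. Away from stationary points, $\bx$ must therefore travel a definite distance during each sweep of the directions. Each unit of distance lowers $z$ by $h(y)$, and $S$ adds up these decreases. As in \cite{AT}, one measurement suffices to choose $z(0)>J(\bx(0))$. The sets $\{J(\bx)<z\le J^*+\epsilon\}$ are forward invariant, so $X^*\times\{J^*\}$ is also Lyapunov stable relative to $\epi$.
\end{rem}

\begin{rem}
The state $z$ cannot be removed as well. Let $J$ be convex and coercive, and consider $\dot\bx=\bm F(J(\bx))$ with $\bm F$ locally Lipschitz on $(J^*,\infty)$. Fix $c>J^*$. If $\bm F(c)=0$, the level set $\{J=c\}$ consists of equilibria. Otherwise, start where the ray from a minimizer in the direction $\bm F(c)$ meets this level set. The cost increases initially, and by Lemma \ref{mono} with $z\equiv0$ it never decreases afterwards.
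\end{rem}

For a closer comparison with \cite{AT}, we impose the growth bounds of that paper on each sublevel set. Its lower bound on the Hessian is not needed.

\begin{assum}\label{A3}
The cost $J$ is $C^2$ and coercive, and has a unique minimizer $\bx^*$. There is $m\ge1$ such that, with $\alpha=1-\frac1{2m}$, each sublevel set admits constants $\kappa_1,\kappa_2,\kappa_3>0$ for which
\[
\kappa_1\tJ^{\alpha}\le\|\nabla J\|\le\kappa_2\tJ^{\alpha},\qquad \|\nabla^2J\|\le\kappa_3\tJ^{2\alpha-1}.
\]
\end{assum}

For $\omega>0$, consider the three laws
\begin{align*}
\text{(L1)}\quad a&=\sqrt y, & \Phi&=-\omega\log y, & S(y)&=2\omega\sqrt y;\\
\text{(L2)}\quad a&=\sqrt y, & \Phi&=\omega/\sqrt y, & S(y)&=\infty;\\
\text{(L3)}\quad a&=y\log(1+1/y), & \Phi&=\omega\log(1+1/y), & S(y)&=\infty.
\end{align*}
We say that a solution \emph{converges at the gradient rate} if $t_e=\infty$ and $z(t)-J^*$ decays exponentially when $m=1$, or is $O(t^{-m/(m-1)})$ when $m>1$. Constants in rates and in bounds along a solution may depend on that solution. Put
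\[
g(\bth)=\frac{(z-J^*)^{2-1/m}}{z-J(\bx)}.
\]
The set $\Delta_0$ of \cite{AT} is defined by upper bounds on $\tJ$, $z-J^*$ and $\tanh(\tJ^{2-1/m})/y$. Since $z-J^*=\tJ+y$ and $2-1/m\ge1$, the function $g$ is bounded on $\Delta_0$. Item 1 below therefore covers $\Delta_0$ when $J_0$ and then $\omega$ are chosen large.

\begin{thm}\label{smooth}
Let $J$ satisfy Assumption \ref{A3}, let $\bg$ be as in Assumption \ref{A2}, and let $J_0>0$. There are $\omega^*,c_1,c_2>0$, depending only on $J$, $\bg$ and $J_0$, such that the following hold for all $\bth(0)\in\epi$ with $z(0)\le J^*+J_0$.
\begin{enumerate}
\item Under \textup{(L1)}, if $\omega\ge\omega^*$ and $g(\bth(0))\le c_1\omega^2$, the solution converges at the gradient rate and its frequency is bounded.
\item Under \textup{(L1)}, if $J$ is convex, $\dot y(0)<0$ and $g(\bth(0))>c_2(1+\omega)^2$, then $z_\infty>J^*$.
\item Under \textup{(L2)}, for every $\omega>0$, the solution converges at the gradient rate and $\ddot\bx$ is bounded.
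\item Under \textup{(L3)}, for every $\omega>0$, the solution tends to $(\bx^*,J^*)$ and its frequency is bounded.
\end{enumerate}
\end{thm}

A faster phase gives rates without any smoothness.

\begin{thm}\label{convex}
Let Assumption \ref{A2} hold with $a=\sqrt y$ and
\begin{equation}\label{fast}
\Phi\big(\tfrac1{k+1}\big)-\Phi\big(\tfrac1k\big)\ge T\big(\tfrac1k\big),\qquad k=1,2,\dots
\end{equation}
For every coercive convex $J$ and every $\bth(0)\in\epi$, we have $t_e=\infty$ and $z(t)-J^*=O(1/t)$. If also $\tJ\ge\mu\dist(\cdot,X^*)^2$ on $\{J\le z(0)\}$ for some $\mu>0$, as holds for strongly convex $J$, then $z(t)-J^*$ decays exponentially.
\end{thm}

Condition \eqref{fast} does not involve the cost. For the circle, $\Phi=2\pi/y$ satisfies it. Theorems \ref{smooth} and \ref{convex} are proved in Appendix \ref{appC}.

\begin{rem}
With the amplitude $\sqrt y$, global convergence has a price. If even one solution converges exponentially with bounded frequency, then $S(y(0))=\int_0^\infty\sqrt y\,\frac d{dt}\Phi(y)\,dt<\infty$. By Theorem \ref{main}, the law then fails to be globally convergent on every coercive convex cost.
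\end{rem}

\section{An Explicit Example}

\begin{exmp}
Identify $\R^2$ with $\mathbb C$, and let $J=b|x|^2+J^*$ with $b>0$ and $\gamma(\tau)=e^{-i\tau}$. Law (L1) reads $\dot x=y^\lambda$, where $\lambda=\frac12+i\omega$. For $\omega=1$ its components are $\sqrt y\cos(\log y)$ and $\sqrt y\sin(\log y)$, the two functions used in \cite{AT}. The variable $s=xy^{-\lambda}$ satisfies
\begin{equation}\label{planar}
\dot s=1+\lambda\sigma s,\qquad \dot y=-\sigma y,\qquad \sigma=1+2b\operatorname{Re}s .
\end{equation}
The equilibria of the planar equation for $s$ are the points $-1/(\lambda\sigma)$, where $\sigma$ is a real root of
\[
\sigma^2-\sigma+\frac{b}{\omega^2+1/4}=0 .
\]
If $\omega^2+\frac14\ge4b$, the roots lie in $(0,1)$. They give spirals $x(t)=x(0)e^{-\lambda\sigma t}$, on which the loop generates its own decaying sinusoid of frequency $\omega\sigma$.

If $\omega^2+\frac14<4b$, then \emph{no} solution converges to the minimizer. Suppose one did, so that $t_e=\infty$ by Lemma \ref{basic}. At some time $\dot y<0$, and from then on $y$ is nonincreasing by Lemma \ref{mono}. Estimate \eqref{loss}, applied from each later time, shows that $g=1+b|s|^2$ stays bounded. By the Poincar\'e--Bendixson theorem, a planar system with a bounded forward orbit has an equilibrium. The equation for $s$ has none, which is a contradiction.
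\end{exmp}

\begin{rem}
The example in \cite{AT} has the coefficient $b=3/2$. For this value, the law $\dot x=\sqrt y\,e^{i\log y}$ fails from every point of $\epi$. By Theorem \ref{smooth}, the law $\dot x=\sqrt y\,e^{-i/\sqrt y}$ converges exponentially from every such point.
\end{rem}

\section{Conclusion and Future Work}

A first-order filter followed by a static curve suffices for exact multivariable extremum seeking on coercive locally Lipschitz costs without spurious stationary points. Within the class of Assumption \ref{A2}, divergence of \eqref{S} is the precise condition for global convergence. The criterion makes no claim about laws whose input vanishes at positive gaps. When there are other stationary points, we show only that some limit point is stationary, and we do not know whether all of them are. Our results assume a static cost and exact measurements. The phase becomes sensitive to errors as $y\to0$, so noise and plant dynamics require a separate study.

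\appendix
\section{Preliminary Results}\label{appA}

Assumptions \ref{A1} and \ref{A2} are in force. Write $Z=z-J^*$ and $K=\{J\le z(0)\}$. From \eqref{sys},
\begin{equation}\label{pay}
-\dot Z=h(y)\,\|\dot\bx\| .
\end{equation}

\begin{lem}\label{basic}
The maximal solution is unique, $\bx$ stays in $K$, and $z$ decreases to a limit $z_\infty\ge J^*$. As $t\to t_e$, we have $y\to0$, $\dot\bx\to0$ and $J(\bx)\to z_\infty$. If $z_\infty=J^*$, then $t_e=\infty$ and $\dist(\bx,X^*)\to0$.
\end{lem}
\begin{proof}
The vector field is locally Lipschitz on the open set $\epi$. There $\dot z<0$ and $J^*\le J(\bx)<z$. Hence $\bx$ stays in the compact set $K$, and $0<y\le Z(0)$. Since $a$ is bounded on $(0,Z(0)]$, the functions $\bx$, $z$ and $y$ are Lipschitz on $[0,t_e)$.

If $t_e<\infty$, the state has a limit. By maximality it lies outside $\epi$, so $y\to0$. If $t_e=\infty$, then $y$ is Lipschitz and $\int_0^\infty y\,dt\le Z(0)$, so again $y\to0$. The limits of $\dot\bx$ and $J(\bx)$ follow.

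Finally, $\dot Z=-y\ge-Z$ gives $Z(t)\ge Z(0)e^{-t}$. Thus $z_\infty=J^*$ forces $t_e=\infty$, and compactness of $K$ gives $\dist(\bx,X^*)\to0$.
\end{proof}

Given levels $y_k\le y(0)$ that decrease strictly to zero, let $t_k$ be the first time at which $y=y_k$. Put
\[
\bx_k=\bx(t_k),\qquad Z_k=Z(t_k),\qquad h_k=h(y_k).
\]
Then $t_k$ increases to $t_e$, and $y\ge y_k$ on $[0,t_k]$. The \emph{levels with step $T$} are defined by $\Phi(y_k)=\Phi(y(0))+kT$ for $k\ge0$. For these levels, monotonicity of $h$ gives
\begin{equation}\label{sum}
T\sum_{k\ge1}h_k\le S(y(0))\le T\sum_{k\ge0}h_k .
\end{equation}

\begin{lem}\label{progress}
Let $\bar y\in(y_{k+1},y_k)$, $\bv=\bg(\Phi(\bar y))$ and $\rho>0$. If $J^\circ(\bx;\bv)<-h_k$ whenever $\|\bx-\bx_k\|\le\rho$, then
\[
Z_{k+1}\le Z_k-\rho\,h_{k+1}.
\]
\end{lem}
\begin{proof}
Let $\bar t\in(t_k,t_{k+1})$ be the first time at which $y=\bar y$, and let $\bar\bx=\bx(\bar t)$. For small $s>0$ we have $y(\bar t-s)>\bar y$, and therefore
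\[
J(\bar\bx)-J(\bx(\bar t-s))>z(\bar t)-z(\bar t-s)=-s\bar y+o(s).
\]
Moreover, $\bx(\bar t-s)=\bar\bx-s\,a(\bar y)\bv+o(s)$ and $J$ is locally Lipschitz. Dividing by $s\,a(\bar y)$ and letting $s\downarrow0$ gives
\[
J^\circ(\bar\bx;\bv)\ge-h(\bar y)\ge-h_k .
\]
Hence $\|\bar\bx-\bx_k\|>\rho$, and the path of $\bx$ on $[t_k,t_{k+1}]$ has length at least $\rho$. Since $h(y)\ge h_{k+1}$ on this interval, integrating \eqref{pay} proves the claim.
\end{proof}

The next two lemmas give an estimate in the opposite direction for convex costs.

\begin{lem}\label{mono}
Let $J$ be convex. Consider a solution of $\dot\bx=\bm F(y)$, $\dot z=G(y)$, $y=z-J(\bx)$, where $\bm F$ and $G$ are locally Lipschitz on an open interval containing the values of $y$. If $y(t)<y(0)$ for all small $t>0$, then $y$ is nonincreasing.
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{qc}
y(t)\ge\min\{y(s_0),y(s_1)\}\qquad\text{whenever } s_0<t<s_1 .
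\end{equation}
Otherwise the minimum $\bar y$ of $y$ on $[s_0,s_1]$ is smaller than both end values, and is attained at an interior time $\bar t$. The function
\[
w(t)=z(\bar t)+(t-\bar t)G(\bar y)-J\big(\bx(\bar t)+(t-\bar t)\bm F(\bar y)\big)
\]
is concave, and $w(\bar t)=\bar y$. Hence $w\le\bar y$ throughout at least one of the intervals $[s_0,\bar t]$ and $[\bar t,s_1]$. On that interval, the Lipschitz bounds for $\bm F$, $G$ and $J$ give a constant $C$ such that
\[
0\le y(t)-\bar y\le y(t)-w(t)\le C\,\Big|\int_{\bar t}^t(y(s)-\bar y)\,ds\Big| .
\]
By Gronwall's inequality, $y\equiv\bar y$ there. This contradicts the value at the endpoint and proves \eqref{qc}.

Now let $0<s<t$, and choose $s'\in(0,s)$ with $y(s')<y(0)$. Applying \eqref{qc} to $0<s'<s$ gives $y(s)\le y(s')<y(0)$. Applying it to $0<s<t$ then gives $y(t)\le y(s)$.
\end{proof}

\begin{lem}\label{cap}
Let $D(r)$ be the diameter of $\{\tJ\le r\}$. If $y$ is nonincreasing along a solution of \eqref{sys}, then the levels with step $1/\Gamma$ satisfy
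\[
Z_k-Z_{k+1}\le2h_kD(Z_k),\qquad \sum_{k\ge0}h_k\le h(y(0))+\Gamma S(y(0)).
\]
\end{lem}
\begin{proof}
On $[t_k,t_{k+1}]$ we have $y_{k+1}\le y\le y_k$. So the unit vector $\bg(\Phi(y))$ is within distance $1$ of $\bv=\bg(\Phi(y_k))$, which gives $\|\dot\bx\|\le2\,\bv\cdot\dot\bx$. By \eqref{pay},
\[
Z_k-Z_{k+1}\le2h_k\,\bv\cdot(\bx_{k+1}-\bx_k)\le2h_kD(Z_k).
\]
The second bound follows from \eqref{sum}.
\end{proof}

\begin{lem}\label{ratio}
Let Assumption \ref{A3} hold, and let $J_0>0$. There are $A,c>0$, depending only on $J$ and $J_0$, with the following properties. Suppose that $h(y)\ge\sqrt y$ for all $y$ and that $Z(0)\le J_0$. Take the levels with step $T(1)$, and put $W_k=Z_k^\alpha$.
\begin{enumerate}
\item If $W_k>Ah_k$, then $W_{k+1}\le W_k-ch_{k+1}$.
\item Let $Q\ge2A$. If $W_N\le Qh_N$ and $h_k/h_{k+1}\le1+\min\{1,c/Q\}$ for all $k\ge N$, then $Z^\alpha\le2Q\,h(y)$ on $[t_N,t_e)$.
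\end{enumerate}
\end{lem}
\begin{proof}
Take the constants $\kappa_i$ of the set $\{\tJ\le2J_0\}$, and define
\[
\epsilon=\min\Big\{\frac1{4\kappa_2},\frac{\kappa_1}{8\kappa_3}\Big\},\qquad
A=\max\Big\{\frac8{\kappa_1},\,2J_0^{\alpha-1/2}\Big\},\qquad c=\frac\epsilon4 .
\]
Recall that $\frac12\le\alpha<1$.

(1) Suppose $W_k>Ah_k$. Then $y_k^\alpha\le J_0^{\alpha-1/2}h_k<W_k/2$, so
\[
\delta:=\tJ(\bx_k)=Z_k-y_k\ge Z_k/2 .
\]
Let $B$ be the closed ball of radius $\rho=\epsilon\delta^{1-\alpha}$ about $\bx_k$. Along a radius of $B$, as long as $\tJ\le2\delta$, the cost rises by at most $2\kappa_2\delta^\alpha\rho\le\delta/2$. Hence $\tJ\le2\delta$ on all of $B$, and there
\[
\|\nabla J(\bx)-\nabla J(\bx_k)\|\le2\kappa_3\delta^{2\alpha-1}\rho\le\kappa_1\delta^\alpha/4 .
\]
Choose $\bar y\in(y_{k+1},y_k)$ such that $\bv=\bg(\Phi(\bar y))$ is within distance $1$ of $-\nabla J(\bx_k)/\|\nabla J(\bx_k)\|$. Then $\nabla J(\bx_k)\cdot\bv\le-\kappa_1\delta^\alpha/2$, so on $B$
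\[
\nabla J(\bx)\cdot\bv\le-\kappa_1\delta^\alpha/4\le-\kappa_1W_k/8<-h_k .
\]
Lemma \ref{progress} gives $Z_k-Z_{k+1}\ge\frac\epsilon2Z_k^{1-\alpha}h_{k+1}$. By concavity of $r\mapsto r^\alpha$,
\[
W_k-W_{k+1}\ge\alpha Z_k^{\alpha-1}(Z_k-Z_{k+1})\ge ch_{k+1}.
\]

(2) Put $q_k=W_k/h_k$, and suppose that $q_k\le Q$ for some $k\ge N$. If $q_k\le A$, then $q_{k+1}\le2A\le Q$, because $W_{k+1}\le W_k$. Otherwise item 1 gives $q_{k+1}\le(1+c/Q)Q-c=Q$. By induction, $q_k\le Q$ for all $k\ge N$. On $[t_k,t_{k+1}]$ it follows that
\[
Z^\alpha\le Qh_k\le2Qh_{k+1}\le2Q\,h(y).\qedhere
\]
\end{proof}

\section{Proof of Main Theorem}\label{appB}

\begin{proof}
The opening assertions are contained in Lemma \ref{basic}.

(1) Let $\Omega$ be the set of limit points of $\bx(t)$ as $t\to t_e$. It is nonempty and compact. Suppose that it contains no stationary point. By upper semicontinuity, each $\bxi\in\Omega$ then admits a unit vector $\bw_{\bxi}$ and a number $\eta_{\bxi}>0$ such that
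\[
J^\circ(\bx;\bv)\le-\eta_{\bxi}\qquad\text{whenever }\|\bx-\bxi\|\le2\eta_{\bxi}\text{ and }\|\bv-\bw_{\bxi}\|\le\eta_{\bxi}.
\]
Cover $\Omega$ by finitely many of the open balls with center $\bxi$ and radius $\eta_{\bxi}$. Let $\eta$ be the smallest of their radii, and take the levels with step $T(\eta)$.

For all large $k$ we have $h_k<\eta$, and $\bx_k$ lies in one of these balls, say the one centered at $\bxi$. By Assumption \ref{A2}, some $\bar y\in(y_{k+1},y_k)$ satisfies $\|\bg(\Phi(\bar y))-\bw_{\bxi}\|\le\eta$. Lemma \ref{progress} with $\rho=\eta$ gives
\[
Z_{k+1}\le Z_k-\eta h_{k+1}\qquad\text{for all large }k.
\]
Since $S(y(0))=\infty$, \eqref{sum} shows that $\sum h_k=\infty$. This contradicts $Z_k>0$.

Thus some $\bxi\in\Omega$ is stationary, and $z_\infty=J(\bxi)$. If all stationary points lie in $X^*$, then $z_\infty=J^*$, and Lemma \ref{basic} gives the remaining claims.

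(2) Fix $\bxi\notin X^*$ and $\bx^*\in X^*$, and let $d=\|\bxi-\bx^*\|$. The set
\[
O=\big\{(\bx,z)\in\epi:\ J\big(\bx-d\,\bg(\Phi(y))\big)<J(\bx)\big\}
\]
is open. It contains $(\bxi,J(\bxi)+y)$ whenever $\bg(\Phi(y))$ is close enough to $(\bxi-\bx^*)/d$, and this happens for arbitrarily small $y$. Hence $O$ meets every neighborhood of $(\bxi,J(\bxi))$.

If $\bth(0)\in O$, convexity shows that the directional derivative of $J$ at $\bx(0)$ along $\dot\bx(0)$ is positive. The right derivative of $y$ at $0$ is therefore negative, and $y$ is nonincreasing by Lemma \ref{mono}. Summing the bounds in Lemma \ref{cap} gives
\[
z(0)-z_\infty\le2D(Z(0))\,\big[h(y(0))+\Gamma S(y(0))\big].
\]
Since $S(1)<\infty$, the right side tends to zero as $\bth(0)\to(\bxi,J(\bxi))$, while $z(0)\to J(\bxi)>J^*$. So $z_\infty>J^*$ on the intersection of $O$ with any sufficiently small open neighborhood of $(\bxi,J(\bxi))$.

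The last assertion of the theorem follows because every stationary point of a convex function is a global minimizer.
\end{proof}

\section{Proofs of the Quantitative Results}\label{appC}

\begin{proof}[Proof of Theorem \ref{smooth}]
All three laws satisfy Assumption \ref{A2} and $h(y)\ge\sqrt y$. For (L3), the latter follows from $\log(1+u)\le\sqrt u$. Let $T=T(1)$, and let $A$ and $c$ be as in Lemma \ref{ratio}. We first show that, in items 1, 3 and 4, there is a constant $C$ with
\begin{equation}\label{key}
Z^\alpha\le C\,h(y)\qquad\text{on }[0,t_e).
\end{equation}

For item 1, set
\[
c_1=(c/T)^2,\qquad \omega^*=T\max\{1,2A/c\},\qquad Q=c\omega/T .
\]
The hypotheses give $Q\ge2A$ and $W_0\le Qh_0$. Moreover,
\[
h_k/h_{k+1}=e^{T/(2\omega)}\le1+T/\omega=1+c/Q\le2 .
\]
Lemma \ref{ratio}(2) with $N=0$ gives \eqref{key}.

In items 3 and 4 we have $\Phi=\omega/h$, so $1/h_k=1/h_0+kT/\omega$. Thus $\sum h_k=\infty$ and $h_k/h_{k+1}\to1$. Since $W_k>0$, Lemma \ref{ratio}(1) shows that $W_k\le Ah_k$ for infinitely many $k$. Lemma \ref{ratio}(2), with $Q=2A$ and a sufficiently large such index $N$, gives \eqref{key} on $[t_N,t_e)$. Increasing $C$ extends it to the compact interval $[0,t_N]$.

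We now draw the conclusions from \eqref{key}. Since $y\to0$, it gives $z_\infty=J^*$. Hence $t_e=\infty$ and $\bth\to(\bx^*,J^*)$. If $a=\sqrt y$, it also gives
\[
\dot Z=-y\le-C^{-2}Z^{2-1/m},
\]
which integrates to the gradient rate. For all three laws,
\[
|\dot y|\le y+\kappa_2Z^\alpha a(y)\le(1+\kappa_2C)\,y .
\]
Under (L1) and (L3) we have $y|\Phi'(y)|\le\omega$, so the frequency is bounded. Under (L2),
\[
\|\ddot\bx\|\le\Big(\frac1{2\sqrt y}+\frac{\Gamma\omega}{2y}\Big)|\dot y|
\le\tfrac12(1+\kappa_2C)\big(\sqrt{J_0}+\Gamma\omega\big).
\]
This proves items 1, 3 and 4.

For item 2 we use \L ojasiewicz's length argument. Every trajectory $\bxi$ of the gradient flow of $J$ tends to $\bx^*$, the only critical point. Along a nonconstant trajectory in $\{\tJ\le J_0\}$,
\[
-\frac d{dt}\tJ(\bxi)^{1-\alpha}\ge(1-\alpha)\kappa_1\|\dot\bxi\| .
\]
Hence $D(r)\le(4m/\kappa_1)\,r^{1-\alpha}$ for $r\le J_0$. Consider a solution of (L1) along which $y$ is nonincreasing, and take the levels with step $1/\Gamma$. Lemma \ref{cap} gives
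\[
Z_k^\alpha-Z_{k+1}^\alpha\le Z_k^{\alpha-1}(Z_k-Z_{k+1})\le\frac{8m}{\kappa_1}h_k .
\]
Summing over $k$, we obtain
\begin{equation}\label{loss}
Z(0)^\alpha-(z_\infty-J^*)^\alpha\le\frac{8m}{\kappa_1}(1+2\Gamma\omega)\sqrt{y(0)} .
\end{equation}
Set $c_2=(8m\max\{1,2\Gamma\}/\kappa_1)^2$. Under the hypotheses of item 2, $y$ is nonincreasing by Lemma \ref{mono}, and the right side of \eqref{loss} is less than $Z(0)^\alpha$. Thus $z_\infty>J^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
Let $\beta=1$ in general, and $\beta=\frac12$ under the quadratic growth condition. In either case there is $M>0$ such that $\dist(\cdot,X^*)\le M\tJ^{1-\beta}$ on $K\setminus X^*$. Let $L\ge Z(0)$ be a Lipschitz constant of $J$ on the set of points within distance $1$ of $K$. Use the levels $y_k=1/k$ for integers $k\ge1/y(0)$, so that $h_k=k^{-1/2}$. Put
\[
A=\max\{2,4M,16ML\},\qquad q_k=Z_k^\beta/h_k .
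\]

Suppose that $q_k>A$. Since $y_k^\beta\le h_k$, we have $\delta:=\tJ(\bx_k)=Z_k-y_k\ge Z_k/2$. Let $\bx^*$ be the minimizer nearest to $\bx_k$, and put $d=\|\bx^*-\bx_k\|$ and $\rho=\delta/(8L)\le\frac18$. Then $\delta/d\ge\delta^\beta/M>Ah_k/(2M)$, so
\[
h_k<\rho/d,\qquad h_k<\delta/(2d).
\]
By \eqref{fast}, there is $\bar y\in(y_{k+1},y_k)$ such that $\bv=\bg(\Phi(\bar y))$ is within distance $1/k\le h_k$ of $(\bx^*-\bx_k)/d$. If $\|\bx-\bx_k\|\le\rho$, then $\|\bx+d\bv-\bx^*\|\le2\rho$, and convexity gives
\[
J^\circ(\bx;\bv)\le\frac{J(\bx+d\bv)-J(\bx)}d\le\frac{3L\rho-\delta}d<-\frac\delta{2d}<-h_k .
\]
By Lemma \ref{progress}, $Z_{k+1}\le Z_k\big(1-h_{k+1}/(16L)\big)$. Since $\frac12\le\beta\le1$, it follows that
\[
q_{k+1}\le q_k\Big(1+\frac1k\Big)\Big(1-\frac1{32L\sqrt{k+1}}\Big),
\]
and the right side is at most $q_k$ for large $k$.

If instead $q_k\le A$, then $q_{k+1}\le2A$. The sequence $q_k$ is therefore bounded, say by $Q$. On each interval $[t_k,t_{k+1}]$ we get
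\[
Z^\beta\le Qh_k\le2Qh_{k+1}\le2Q\sqrt y .
\]
Hence $z_\infty=J^*$ and $t_e=\infty$, and $\dot Z\le-Z^{2\beta}/(4Q^2)$ for all large $t$. This gives $Z=O(1/t)$ when $\beta=1$, and exponential decay when $\beta=\frac12$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP} M.~Abdelgalil and J.~I. Poveda. Initialization-free Lie-bracket extremum seeking. \emph{Systems \& Control Letters}, 191:105881, 2024.

\bibitem{AT} M.~Abdelgalil and H.~Taha. Lie bracket approximation-based extremum seeking with vanishing input oscillations. arXiv:2002.09101, 2020.

\bibitem{Ami} N.~O. Aminde, T.~R. Oliveira, V.~H.~P. Rodrigues, and L.~Hsu. Dither-free multivariable extremum seeking control via sliding mode and cyclic search. arXiv:2612.14142, 2026.

\bibitem{AD} C.~Audet and J.~E. Dennis, Jr. Mesh adaptive direct search algorithms for constrained optimization. \emph{SIAM Journal on Optimization}, 17:188--217, 2006.

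\bibitem{Cla} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{Dra} S.~Drakunov, \"U.~\"Ozg\"uner, P.~Dix, and B.~Ashrafi. ABS control using optimum search via sliding modes. \emph{IEEE Transactions on Control Systems Technology}, 3:79--85, 1995.

\bibitem{Durr} H.-B. D\"urr, M.~S. Stankovi\'c, C.~Ebenbauer, and K.~H. Johansson. Lie bracket approximation of extremum seeking systems. \emph{Automatica}, 49:1538--1552, 2013.

\bibitem{GZE} V.~Grushkovskaya, A.~Zuyev, and C.~Ebenbauer. On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties. \emph{Automatica}, 94:151--160, 2018.

\bibitem{Hun} B.~Hunnekens, M.~Haring, N.~van de Wouw, and H.~Nijmeijer. A dither-free extremum-seeking control approach using 1st-order least-squares fits for gradient estimation. In \emph{53rd IEEE Conference on Decision and Control}, 2014.

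\bibitem{KU} S.~K. Korovin and V.~I. Utkin. Using sliding modes in static optimization and nonlinear programming. \emph{Automatica}, 10:525--532, 1974.

\bibitem{Mar} B.~M\aa rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems \& Control Letters}, 6:87--91, 1985.

\bibitem{Sut19} R.~Suttner. Extremum seeking control with an adaptive dither signal. \emph{Automatica}, 101:214--222, 2019.

\bibitem{Sut23} R.~Suttner. Nonsmooth optimization by Lie bracket approximations into random directions. \emph{Systems \& Control Letters}, 174, 2023.

\bibitem{Wil} A.~Williams. Multivariable extremum seeking for locally Lipschitz objectives. arXiv:2609.04401, 2026.

\bibitem{YDK} C.~T. Yilmaz, M.~Diagne, and M.~Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. \emph{Automatica}, 179:112392, 2025.

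\end{thebibliography}
\end{document}
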